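# What TreeSHAP Estimates: Sharp Stability, a Half Law, and the Hoeffding Decomposition inside Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-dependent TreeSHAP is the standard explanation method for tree ensembles, but its target is unknown when the inputs are dependent. Recent experiments suggest a link with the Hoeffding functional decomposition (HFD). We identify the target and establish such a link. First, for every splitting rule and depth, TreeSHAP estimates an explicit intervention on the splits of each tree. Its error is controlled by a power of the prediction error, and we find the optimal exponent. Second, every tree obeys a half law: in a precise sense, TreeSHAP accounts for half of the dependence between a coalition and its complement. Consequently, under any dependence, no forest is universally consistent for observational SHAP, interventional SHAP, or the HFD. Third, boosting deep trees with sparse column sampling computes the HFD implicitly. For second-order models and randomly ordered trees, its TreeSHAP decomposition converges to the midpoint of the HFD and interventional SHAP. Finally, some knowledge of the training algorithm is necessary, since ensembles with identical predictions can have arbitrary TreeSHAP decompositions.

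## 1 Introduction

Random forests (Breiman, 2001) and boosted trees (Friedman, 2001) are leading predictors for tabular data, and they are usually explained with TreeSHAP (Lundberg et al., 2020). The version built into `xgboost` and LightGBM is the path-dependent one, which we simply call TreeSHAP. To remove a variable, it follows both branches of each split on that variable, in proportion to the training counts. For independent inputs, this averages the variable out. For dependent inputs, the population quantity behind these explanations has remained unidentified.

**Hoeffding functional decomposition.** The HFD writes a function as a sum of main effects and pure interactions. Stone (1994) and Hooker (2007) defined it for dependent inputs, and Ferrere et al. (2026) characterized its component spaces. Lengerich et al. (2020) compute it for trees when the input law is known, and Bénard (2025) introduced TreeHFD to estimate it from a sample. In simulations, Bénard also found that TreeSHAP is closer to the HFD than to either classical Shapley decomposition, although its error does not vanish. That article leaves the theory of this connection as an open problem.

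**Shapley values.** The two classical targets are observational SHAP (Lundberg and Lee, 2017) and interventional SHAP (Janzing et al., 2020). Each induces a functional decomposition (Bordt and von Luxburg, 2023). Existing results on TreeSHAP are negative and rest on examples. Amoukou et al. (2022) exhibit its bias for the observational target. Filom et al. (2024) give two trees with the same predictions and different feature rankings. Liu et al. (2025) give a distribution and a tree for which it is inconsistent for the interventional target. These works do not say what TreeSHAP converges to when the trees grow with the sample, or whether other trees could remove the bias.

**Contributions.** In Section 2, we identify the target with a finite-sample bound that is uniform over data-dependent trees, and whose exponent is optimal. We deduce the limit for CART forests, and then prove the half law and a general inconsistency result. In Section 3, we show how boosting produces the HFD, derive the midpoint limit, and prove that general ensembles can display any decomposition. Section 4 compares the theory with the published experiment.

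We borrow several tools. The factorization in Section 2 is an instance of causal conditioning (Kramer, 1998), and the half law parallels the conservation of directed information (Massey and Massey, 2005). Its Hellinger form uses the cut-and-paste argument of Bar-Yossef et al. (2004). Stability is proved by the method of Burkholder (1984), and sharpness by a staircase construction in the spirit of Faraco (2003). Extremal martingales were also recently used for global feature importance (arXiv:2612.43029).

## 2 The target of TreeSHAP

### 2.1 Mathematical definition

We observe $n\ge2$ independent copies of $(X,Y)$, where $X$ has dimension $p\ge2$ and law $P$. The empirical law is $P_n$.

**Assumption 1.** $X$ has a density $f$ on $[0,1]^p$ with $c_1\le f\le c_2$, where $0<c_1<1<c_2$.

**Assumption 2.** $|Y|\le1$. We write $m(X)=\mathbb E[Y\mid X]$.

Both assumptions hold throughout, and we set
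$$\kappa=\frac{c_2}{c_1},\qquad \theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
For $S\subset\{1,\dots,p\}$, the complement is $\bar S$, and $f_S$ is the density of $X_S$. The norm of $L^a(P)$ is $\|\cdot\|_a$, and $|A|$ is the volume of a box $A$.

Every $g\in L^2(P)$ has a unique HFD $g=\sum_Jg^{(J)}(X_J)$ such that $\mathbb E[g^{(J)}\mid X_I]=0$ for $I\subsetneq J$. Moreover, for some $K=K(p,c_1,c_2)\ge1$,
$$\sum_J\|g^{(J)}\|_2\le K\|g\|_2\tag{1}$$
(Stone, 1994, Lemma 3.1 and Theorem 3.1). We associate three games with $g$:
$$v^{\rm obs}_g(S)=\mathbb E[g\mid X_S],\qquad v_g^{\rm int}(S,x)=\mathbb E[g(x_S,X_{\bar S})],\qquad v_g^{\rm hfd}(S)=\sum_{J\subset S}g^{(J)}.$$
The *decomposition* of a game $v$ has components $\sum_{S\subset J}(-1)^{|J\setminus S|}v(S)$. These components, the Shapley values $\phi_j(v)$, and the SHAP interaction values are all fixed linear functions of $v$.

A tree $\tau$ is a finite recursive partition of the cube by binary axis-aligned splits. For a leaf $A$, let $\pi_S(A)$ be the product of the ratios $P(\text{child})/P(\text{parent})$ over the splits on variables of $S$ along the path to $A$. If $T$ is constant on the leaves, its TreeSHAP game is
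$$v(S,x)=\sum_{A\text{ leaf}}T(A)\,\mathbf 1_{x_S\in A_S}\,\pi_{\bar S}(A).$$
The algorithm uses the game $\hat v$ obtained by replacing $P$ with $P_n$. Both games extend to ensembles by linearity.

**Definition 1 (TreeSHAP operator).** On each leaf $A$, set $q_S=\pi_S(A)/|A_S|$. For any integrable $g$, define
$$Q^\tau_Sg(x_S)=\int g(x_S,y)\,q_{\bar S}(x_S,y)\,dy.$$

Let $f_\tau$ be the average of $f$ over each leaf. Then
$$q_Sq_{\bar S}=f_\tau,\qquad \int q_{\bar S}(x_S,y)\,dy=1,\qquad v(S)=Q_S^\tau T.\tag{2}$$
The first identity is a telescoping product. For the second, descend the tree by following $x_S$ at splits on $S$, and by drawing a child according to $P$ elsewhere. A leaf compatible with $x_S$ is reached with probability $\pi_{\bar S}(A)$. The same descent shows that $Q^\tau_Sg=Q^\sigma_Sg$ whenever $g$ is constant on the leaves of a pruning $\sigma$ of $\tau$.

Thus $Q_S^\tau$ reads the tree as a mechanism that generates $X$, and intervenes on the splits on $S$, in the sense of probability trees (Genewein et al., 2020). The difficulty is that $q_{\bar S}$ has one factor per split, and can be arbitrarily large even though $f$ is bounded. All proofs are in the Supplementary Material.

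### 2.2 Theoretical properties

**Stability.** We first determine in which norms a small change of the predictions implies a small change of the explanations.

**Theorem 1.** *Let $1\le b<a<\infty$.*

*(i) If $(1-1/a)(1-b/a)>\theta^2$, there is $C=C(a,b,c_1,c_2)$ such that, for all $p$, $f$, $\tau$, $S$ and $g$,*
$$\|Q_S^\tau g\|_b\le C\|g\|_a.$$

*(ii) If $(1-1/a)(1-b/a)<\theta^2$, then $\|v(\{1\})\|_b/\|T\|_a$ is unbounded over densities satisfying Assumption 1 with $p=2$ and trees $T$ with values in $\{0,1\}$.*

The constant depends on neither the dimension nor the depth. On the other hand, there is no such bound from $L^2$ to $L^2$ for any $\kappa>1$. From $L^2$ to $L^1$, it holds for $\kappa<9$ and fails for $\kappa>9$.

**Convergence.** Since Theorem 1 requires no smoothness, it applies to the empirical histogram of a fitted tree. This leads to the identification of the target. Define
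$$\alpha^\star=\frac{3-\sqrt{1+8\theta^2}}{2}\in(0,1).$$

**Theorem 2.** *Let $0<\alpha<\alpha^\star$. There is $C=C(\alpha,c_1,c_2)$ such that, with probability at least $1-1/n$,*
$$\|\hat v(S)-Q_S^\tau g\|_2^2\le C\Big(\|T-g\|_2^2+\frac{p\log n}{k}\Big)^{\alpha}$$
*simultaneously for all $k\ge1$, all trees $\tau$ with at least $k$ observations per leaf, all leaf values $|T|\le1$, all measurable $|g|\le1$, and all $S$. The statement is false for every $\alpha>\alpha^\star$.*

Taking $g=m$, TreeSHAP estimates $Q_S^\tau m$ as soon as the tree is consistent and $k\gg p\log n$. The splits may depend on the data in any way, and need not be balanced. The same bound holds for Shapley values, with $4C$ in place of $C$, since each is a difference of two convex combinations of game values.

**Random forests.** Consider $M$ trees, each grown on a subsample of size $s_n$ drawn without replacement. Each node maximizes the CART criterion over a random set of variables, subject to leaving at least $k_n$ points in each child. Splitting continues while it is possible, and leaves predict their mean output. Let $\Theta$ collect the random sets at all nodes. Let $\tau_d(\Theta)$ be the tree of depth $d$ grown with the population criterion, and $m_d$ the average of $m$ over its leaves.

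**Corollary 1.** *Assume that $s_n\to\infty$ and $\log s_n\ll k_n\ll s_n$. Assume also that, for almost every $\Theta$, each population node has a unique best split and $\|m_d-m\|_2\to0$. Then $v_\Theta(S)=\lim_dQ_S^{\tau_d(\Theta)}m$ exists in $L^2$, and the game of the forest satisfies*
$$\mathbb E\big\|\hat v(S)-\mathbb E_\Theta[v_\Theta(S)]\big\|_2^2\longrightarrow0\qquad\text{as }n,M\to\infty.$$

**Half law.** We now locate this target relative to the classical ones. Fix $S$, and put $f^\otimes=f_Sf_{\bar S}$ and $W=f^\otimes/f$. Both classical games have the form $\mathbb E[TW_S\mid X_S]$ for a weight $W_S$. Observational SHAP uses $W_S=W_{\bar S}=1$, and interventional SHAP uses $W_S=W_{\bar S}=W$. For TreeSHAP, the geometric mean of the two weights is exactly $\sqrt W$.

To state the additive counterpart, let
$$L(v)=\tfrac12\,\mathbb E[v(S)+v(\bar S)],\qquad \mathcal H^2=1-\int\sqrt{ff^\otimes}.$$
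Note that $L(v_T^{\rm hfd})=L(v_T^{\rm obs})=\int Tf$, whereas $L(v_T^{\rm int})=\int Tf^\otimes$.

**Theorem 3.** *For every tree $\tau$ and every $S$, there are positive weights with*
$$W_S\,W_{\bar S}=W$$
*such that $v(U)=\mathbb E[TW_U\mid X_U]$ for $U\in\{S,\bar S\}$ and all leaf values $T$. Furthermore,*
$$\Big|L(v)-\frac{L(v_T^{\rm hfd})+L(v_T^{\rm int})}2\Big|\le(\max T-\min T)\,\mathcal H^2.$$

When $W=1+O(\delta)$, the gap between the two endpoints is typically of order $\delta$, while the error is $O(\delta^2)$. The splitting rule decides how the dependence is shared between $S$ and $\bar S$, but cannot change its total. Hence no splitting rule removes the bias, even with knowledge of $m$ and $f$.

**Corollary 2.** *Suppose that $\Delta=\frac12\int|f-f^\otimes|>0$. Let $T$ be any average of trees with values in $[0,1]$, and $v$ its game.*

*(i) Let $m=\mathbf 1_{f<f^\otimes}$. There are $c,C>0$, depending only on $c_1,c_2$, such that for each $v^\star\in\{v_m^{\rm obs},v_m^{\rm int},v_m^{\rm hfd}\}$,*
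$$\max_{U\in\{S,\bar S\}}\|v(U)-v^\star(U)\|_1\ge c\Delta-C\|T-m\|_1.$$

*(ii) Let $f$ be continuous. For each of the observational and interventional targets, there are a box indicator $m$ and $\eta>0$ such that $\max_j\|\phi_j(v)-\phi_j(v^\star)\|_2\ge\eta$ whenever all trees are within $\eta$ of $m$ in $L^2$.*

By Theorem 2, applied to each tree with $g$ equal to that tree, these gaps persist for $\hat v$ when $k\gg\log n$.

## 3 TreeSHAP for boosted ensembles

The half law does not distinguish the HFD from observational SHAP. We now show that boosting can single out the HFD.

**Algorithm description.** We consider least-squares boosting with learning rate $\lambda\in(0,1]$ and a random number of columns per tree. The column sets $J_1,J_2,\dots$ are independent of each other and of the data, with $\mathbb P(J_t=J)=w_{|J|}$. Here $w_0,\dots,w_d>0$ for some $1\le d\le p$, and $w_k=0$ for $k>d$. Put
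$$\varepsilon=\max_{1\le k\le d}w_k/w_{k-1}.$$
For instance, keeping each column independently with probability $\pi$ gives $d=p$ and $\varepsilon=\pi/(1-\pi)$. The tree $\tau_t$ splits only on $J_t$. On each leaf, $T_t$ is $\lambda$ times the mean of the residuals $Y_i-\sum_{s<t}T_s(X_i)$. The splitting rule is arbitrary, subject to the following condition for deep trees.

**Assumption 3.** For each $t$, the following limits hold in probability as $n\to\infty$. The smallest leaf count of $\tau_t$, divided by $\log n$, tends to infinity. The diameter along $J_t$ of the leaf containing a new point $X$ tends to zero.

*Randomly ordered trees* are an example. Draw a uniform order $\sigma$ of $J_t$, independently of everything else. Cut the first variable into $N$ equal bins, then cut each cell in the same way along the second variable, and so on, where $N\to\infty$ and $N^d\log n/n\to0$. For a function $g$ of $x_J$, let
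$$Q_S^\sigma g=\int g\prod_{j\in J\setminus S}f(x_j\mid x_{I_j})\,dx_{J\setminus S},$$
where $I_j$ is the set of predecessors of $j$ in $\sigma$. This is the causal game of Heskes et al. (2020) for the order $\sigma$. We denote by $\bar Q_S^J$ its average over the orders of $J$.

**Algorithm convergence.** When small column sets are frequent, low-order effects are removed from the residual before a larger tree can fit them. Each tree is then nearly a pure interaction. Lengerich et al. (2022) describe a related preference for low orders under dropout.

**Theorem 4.** *Let Assumption 3 hold, and let $m^{(J)}=0$ for $|J|>d$. There are $c,C>0$, depending only on $p,c_1,c_2$, such that the following holds for every number of trees $M$.*

*(i) For any splitting rule, $\limsup_n\sum_{t\le M}\mathbb E\|T_t-T_t^{(J_t)}\|_2\le C\varepsilon$, and for all $J$,*
$$\limsup_{n}\ \mathbb E\Big\|\sum_{t\le M:\,J_t=J}T_t-m^{(J)}\Big\|_2\le C\big(\varepsilon+e^{-c\lambda w_dM}\big).$$

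*(ii) For randomly ordered trees and all $S$,*
$$\limsup_n\ \mathbb E\Big\|\hat v(S)-\sum_J\bar Q_S^Jm^{(J)}\Big\|_2\le C\big(\varepsilon+\sqrt\lambda+e^{-c\lambda w_dM}\big).$$
*If $m$ is a sum of functions of at most two variables, this target equals*
$$\tfrac12\big(v_m^{\rm hfd}(S)+v_m^{\rm int}(S)\big).$$

By (i), grouping the trees by column set recovers the exact HFD in the limit, with no purification step. By (ii), TreeSHAP then has half of the bias of interventional SHAP with respect to the HFD, in every component. Neither statement requires weak dependence.

**Arbitrary ensembles.** Without information on the training algorithm, no such result is possible. Take a tree that splits on $x_j$, then at $x_k=t$ in both children, and predicts $\mathbf 1_{x_k>t}$. Subtract the stump with the same predictions. The sum is zero, yet it transfers attribution between $j$ and $k$ whenever the two splits are dependent. This freedom extends to the entire decomposition.

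**Theorem 5.** *Let $f$ be $C^2$ on $(0,1)^p$. Assume that, for almost every $x$, the graph on $\{1,\dots,p\}$ with edges $\{j,k\}$ such that $\partial_j\partial_k\log f(x)\ne0$ is connected. Let $T$ be a tree ensemble, and let $T=\sum_Jg_J(x_J)$ be any square-integrable decomposition with $g_\emptyset=\mathbb E[T]$. For every $\eta>0$, one can add finitely many trees of depth at most $6p$, whose predictions sum to zero everywhere, so that each TreeSHAP component is within $\eta$ of $g_J$ in $L^2$.*

The hypothesis holds for any truncated Gaussian vector that does not split into independent blocks. The added trees use the true node probabilities, so checking predictions and node counts does not reveal the change.

## 4 Analytical case

Bénard (2025) considers $m(x)=\sin(2\pi x_1)+x_1x_2+x_3x_4$, with six standard Gaussian inputs of common correlation $1/2$. The main effect of $X_3$ is $0.4(x^2-1)$ for the HFD and $-0.5$ for interventional SHAP, so the midpoint is $0.2x^2-0.45$. The table compares the mean square errors of the midpoint with those reported for `xgboost`, averaged over the relevant components.

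| Components | Target | Midpoint | Reported |
|---|---|---|---|
| Main effects 1–4 | HFD | 0.14 | 0.14 |
| Main effects 1–4 | Interventional | 0.14 | 0.29 |
| Main effects 1–4 | Observational | 0.67 | 0.53 |
| Two interactions | HFD | 0.45 | 0.31 |
| Two interactions | Interventional | 0.45 | 0.80 |
| Sum over all components ($n\ge1000$) | HFD | 1.47 | 1.20–1.27 |

This experiment is outside our assumptions, so the comparison is only indicative. The midpoint gives the size of the observed error plateau with no fitted parameter, but not the advantage of the HFD over the interventional target. Randomly ordered trees that fit the unpurified product $x_3x_4$ do show this advantage. Their main effect is $x^2/4-1/2$, with errors $0.11$, $0.19$ and $0.56$ for the three targets.

## 5 Conclusion

TreeSHAP estimates an intervention in the causal order defined by the fitted trees. Under any dependence, this target differs from the classical ones. Its proximity to the HFD can arise from two mechanisms: boosting purifies interactions, and TreeSHAP undoes half of that purification.

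**Limitations.** The pointwise midpoint limit is proved for randomly ordered trees with sparse column sampling. For greedy boosting at fixed depth, Theorems 1–3 apply to each tree, but we do not determine the limit of the sum. The constants in Theorem 4 depend on $p$, and the equality case in Theorem 1 is left open.

# Supplementary Material

## A Proofs of theorems

By Assumption 1, norms under $P$ and under Lebesgue measure are equivalent, with constants that do not depend on $p$.

### A.1 Proof of Theorem 1

Set $r=a/(a-1)>1$ and $\gamma=r(1/b-1/a)\in(0,1]$. Define
$$\theta_\star=\sqrt{(1-1/a)(1-b/a)},\qquad\kappa_\star=\Big(\frac{1+\theta_\star}{1-\theta_\star}\Big)^2.$$
Cases (i) and (ii) are $\kappa<\kappa_\star$ and $\kappa>\kappa_\star$. Let
$$G(y)=\max\Big\{\frac{y(y-\gamma)}\gamma,\ (y+r)(y+r-1)\Big\},\qquad\Psi(y)=\frac{y(y+r-1)}{(y-\gamma)(y+r)},$$
with $\Psi(\infty)=1$.

**Lemma 1.** *The function $G$ is positive. There are $y_-\in(1-r,0)$ and $y_+\in(\gamma,\infty]$ such that*
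$$\int_{\mathbb R}\frac{dy}{G(y)}=\log\frac{\Psi(y_+)}{\Psi(y_-)}=\log\kappa_\star.$$

*Proof of Theorem 1.*

**Upper bound.** The map $y\mapsto\int_y^\infty dz/G(z)$ is a decreasing bijection from $\mathbb R$ onto $(0,\log\kappa_\star)$. Since $\kappa<\kappa_\star$, a translate of its inverse gives a $C^1$ solution of $y'=-G(y)$ on $[\log c_1,\log c_2]$. Define
$$\chi(F)=\exp\int_0^{\log F}y(t)\,dt,\qquad F\in[c_1,c_2].$$
If a positive function $\psi$ satisfies $F\psi'/\psi=z(\log F)$, then $F^2\psi''/\psi=z'+z^2-z$. Taking $z=y+r$ and $z=y/\gamma$ shows that both $F^r\chi(F)$ and $\chi(F)^{1/\gamma}$ are concave.

Let $b'$ be the conjugate exponent of $b$, so that $r/b'=1-\gamma$. Let $h\ge0$ be a function of $x_S$ with $\int h^{b'}=1$. For each node $A$, define:

- $F_A=P(A)/|A|$;
- $H_A$, the Lebesgue average of $h^{b'}$ over $A$;
- $u_A$, the product of $F_{\rm child}/F_{\rm parent}$ over the splits on $\bar S$ leading to $A$.

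If $b=1$, take $h=H_A=1$. On a leaf, $u_A=q_{\bar S}$. Consider
$$U_A=H_A^{1-\gamma}u_A^r\chi(F_A).$$
At every split, $F_A$ and $H_A$ are the volume-weighted means of their values at the children.

At a split on $\bar S$, $H$ is unchanged and $u$ is proportional to $F$. Hence $U$ is a multiple of the concave function $F^r\chi(F)$. At a split on $S$, $u$ is unchanged. Hence $U$ is a multiple of $H^{1-\gamma}(\chi(F)^{1/\gamma})^\gamma$, which is concave in $(H,F)$ as a geometric mean of nonnegative concave functions.

In both cases, the mean of $U$ over the children is at most $U_A$. Since $U=1$ at the root, Jensen's inequality on each leaf gives
$$\int(hq_{\bar S})^r\le\sum_{A\text{ leaf}}|A|\,H_A^{1-\gamma}u_A^r\le\frac1{\min\chi}.$$
By Hölder's inequality,
$$\int h\,|Q_S^\tau g|\le\int h\,q_{\bar S}\,|g|\le(\min\chi)^{-1/r}\Big(\int|g|^a\Big)^{1/a}.$$
Taking the supremum over $h$ proves (i).

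**Sharpness.** Let $\kappa>\kappa_\star$. If $y_+=\infty$, replace it by a large finite number, so that $\Psi(y_+)/\Psi(y_-)<\kappa$ still holds. For $c>0$, put
$$F_1=c\,\frac{y_++r}{y_++r-1},\qquad F_2=c\,\frac{y_-+r}{y_-+r-1},\qquad\psi(F)=F^{-r}(F-c).$$
Then $c<F_1<F_2$, and $F\psi'/\psi$ equals $y_+$ at $F_1$ and $y_-$ at $F_2$. Because $\Psi(y_+)/\Psi(y_-)<\kappa$, we can choose $c$ so that
$$\frac{F_1}{c_1}>\frac{y_+}{y_+-\gamma},\qquad\frac{c_2}{F_2}>\frac{y_--\gamma}{y_-}.$$
These inequalities give $c_1<F_1<F_2<c_2$, together with
$$\frac{y_+}{F_1}>\frac\gamma{F_1-c_1},\qquad\frac{-y_-}{F_2}>\frac\gamma{c_2-F_2}.$$
Let $s_1=1-\delta/(F_1-c_1)$ and $s_2=1-\delta/(c_2-F_2)$. A first-order expansion shows that, for a small fixed $\delta>0$,
$$\Lambda=\min\Big\{\frac{s_1^\gamma\psi(F_1)}{\psi(F_1-\delta)},\ \frac{s_2^\gamma\psi(F_2)}{\psi(F_2+\delta)}\Big\}>1.$$

We build a tree on $[0,1]^2$ and prescribe values $F_A\in[c_1,c_2]$, each equal to the volume-weighted mean over its children. The root has value $1$. Split it on $x_1$ into a thin left child of value $F_1$, which is called active, and a right child, which is a leaf.

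Every active cell will have the form $[0,\ell]\times B$ and value $F_1$ or $F_2$. In one round, each active cell is treated as follows.

1. Split it on $x_2$ into children of values $F_1-\delta$ and $F_2+\delta$.
2. Split the first child on $x_1$. The left fraction $s_1$ is active with value $F_1$, and the rest is a leaf of value $c_1$.
3. Split the second child on $x_1$. The left fraction $s_2$ is active with value $F_2$, and the rest is a leaf of value $c_2$.

Stop after $N$ rounds, and set $f=F_A$ on each leaf. This density satisfies Assumption 1, and $F_A=P(A)/|A|$ at every node.

Take $S=\{1\}$, and consider the sum of $|B|\ell^\gamma u_A^r\psi(F_A)$ over the active cells. Step 1 preserves it, since $u$ is proportional to $F$ and $F^r\psi(F)$ is affine. Steps 2 and 3 multiply each term by at least $\Lambda$.

The final pair $(\ell,u_A)$ is determined by the numbers of the four transitions $F_i\to F_j$, so it takes at most $(N+1)^4$ values. Hence, for one value $(\ell,u)$, the corresponding cells have a total height $\beta$ with
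$$\beta\ell^\gamma u^r\ge c'\Lambda^N/(N+1)^4,$$
where $c'>0$ does not depend on $N$. Let $T$ be the indicator of their union, which has volume $\ell\beta$. Then $v(\{1\})=u\beta$ on $[0,\ell]$, and the ratio of the Lebesgue norms is
$$\frac{u\beta\,\ell^{1/b}}{(\ell\beta)^{1/a}}=(\beta\ell^\gamma u^r)^{1/r}\longrightarrow\infty.\qquad\square$$

*Proof of Lemma 1.* The two quadratics in $G$ are nonpositive on the disjoint intervals $[0,\gamma]$ and $[-r,1-r]$, so $G>0$. The second minus the first is concave, negative at $1-r$, and positive at $0$ and $\gamma$. The second therefore dominates on an interval $(y_-,y_+)$ as stated, with $y_+=\infty$ exactly when $\gamma=1$. The antiderivatives $\log\frac{y-\gamma}y$ and $\log\frac{y+r-1}{y+r}$ give the first equality.

Put $z=y/(y+r)$. Where the two quadratics agree, we have $\Psi(y)=z^2/\gamma$ and
$$(1+r/\gamma)z^2-2z-(r-1)=0.$$
Both identities also hold for $y=\infty$, $z=1$, when $\gamma=1$. The roots are $(1\pm D)/(1+r/\gamma)$, where
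$$D^2=\frac{r(\gamma+r-1)}\gamma=\frac r{1-b/a}=\theta_\star^{-2}.$$
Thus $\Psi(y_+)/\Psi(y_-)=(D+1)^2/(D-1)^2=\kappa_\star$. $\square$

### A.2 Proof of Theorem 2

**Lemma 2.** *Let $Z$ be a fixed function of $(X,Y)$ with $|Z|\le1$. There is a universal $C_0$ such that the following holds with probability at least $1-1/n$. For every $k$ with $\delta=C_0\sqrt{p\log n/k}\le1/2$, and every box $A$ containing at least $k$ observations,*
$$|P_n(A)/P(A)-1|\le\delta,\qquad\big|\mathbb E_n[Z\mid X\in A]-\mathbb E[Z\mid X\in A]\big|\le\delta.$$

*Proof of Theorem 2.* Take $a=2/\alpha$ and $b=2$. Since $\alpha^\star$ is the root of $(1-\alpha/2)(1-\alpha)=\theta^2$ in $(0,1)$, the condition of Theorem 1(i) holds. It still holds for the density bounds $(1-\delta_0)c_1$ and $(1+\delta_0)c_2$, for some small $\delta_0\le1/2$.

If $\delta>\delta_0$, the claim is trivial, as its left side is at most $4$. Otherwise, on the event of Lemma 2, the histogram $\hat f=P_n(A)/|A|$ satisfies $|\hat f/f_\tau-1|\le\delta$. Denote its factors and operator by $\hat q$ and $\hat Q$. Then $\hat v(S)=\hat Q_ST$, and Theorem 1 gives
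$$\|\hat Q_S(T-g)\|_2\le C\|T-g\|_a\le2C\|T-g\|_2^\alpha.\tag{3}$$

It remains to compare $\hat Q_Sg$ with $Q_S^\tau g$. The functions $\mu=\hat q_Sq_{\bar S}$ and $\nu=q_S\hat q_{\bar S}$ are probability densities. Indeed, each describes a random descent that uses $P_n$ at some splits and $P$ at the others. Since $\mu\nu=\hat ff_\tau$,
$$\int(\sqrt\mu-\sqrt\nu)^2=\int\Big(\sqrt{\hat f}-\sqrt{f_\tau}\Big)^2\le\delta^2.$$
With $\omega=\sqrt{\mu/\nu}$, we have
$$(\sqrt\mu-\sqrt\nu)^2=\sqrt{\mu\nu}\,\frac{(1-\omega)^2}\omega\ge\frac{c_1}2(1-\omega)_+^2.$$
Moreover, $q_{\bar S}/\hat q_{\bar S}=\omega(f_\tau/\hat f)^{1/2}\ge(1-\delta)\omega$. The function $\xi=(1-q_{\bar S}/\hat q_{\bar S})_+$ thus satisfies $\xi\le(1-\omega)_++\delta$, and $\|\xi\|_2\le C\delta$. As $\xi\le1$, we get $\|\xi\|_a\le C\delta^\alpha$.

Both kernels integrate to one, so
$$|\hat Q_Sg-Q_S^\tau g|\le\int|\hat q_{\bar S}-q_{\bar S}|\,dy=2\hat Q_S\xi.$$
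By Theorem 1, the right side has $L^2$ norm at most $C\delta^\alpha$. Together with (3), this proves the bound.

Suppose that the bound held for some $\alpha\in(\alpha^\star,1)$. Fix a tree with values in $\{0,1\}$, take $g=0$, and let $n\to\infty$. We obtain $\|v(S)\|_2^2\le C\|T\|_2^{2\alpha}=C\|T\|_{2/\alpha}^2$, which contradicts Theorem 1(ii). Larger exponents fail as well, since $\|T\|_2\le1$. $\square$

*Proof of Lemma 2.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1), with Sauer's lemma. For a class of VC dimension $D$ and $\eta=D\log n/n$, with probability at least $1-1/n$, every set $E$ in the class satisfies
$$|P_n(E)-P(E)|\le C\big(\sqrt{P(E)\eta}+\eta\big).$$
Apply it to the sets $\{X\in A,\ Z>z\}$, for which $D\le2p+2$. If $P_n(A)\ge k/n$ and $C_0$ is large, it first gives $P(A)\ge P_n(A)/2$. It then bounds all deviations by $C'\sqrt{p\log n/k}\,P(A)$. Taking $z<-1$ gives the first claim, and integrating over $z\in[-1,1]$ gives the second. $\square$

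### A.3 Proof of Corollary 1

Fix $\Theta$, and $\alpha<\alpha^\star$. Let $v_d=Q_S^{\tau_d}m_d$. For $d'\ge d$, we have $v_{d'}-v_d=Q_S^{\tau_{d'}}(m_{d'}-m_d)$. Theorem 1 gives
$$\|v_{d'}-v_d\|_2\le C\|m_{d'}-m_d\|_2^\alpha,\qquad\|Q_S^{\tau_d}m-v_d\|_2\le C\|m-m_d\|_2^\alpha.$$
Hence $v_\Theta(S)$ exists and equals $\lim_dv_d$.

The CART split maximizes the sum of $\mathbb E[Y\mathbf 1_{X\in B}]^2/P(B)$ over the two children $B$. The map $(s,t)\mapsto s^2/t$, extended by zero at the origin, is uniformly continuous on $\{|s|\le t\le1\}$. By the Glivenko–Cantelli theorem for boxes, the empirical criterion converges uniformly to the population one, which is continuous in the box and the threshold.

A unique maximizer is interior, since the two trivial splits have equal values. It is therefore admissible with probability tending to one, because $k_n=o(s_n)$. By induction on the depth, the first $d$ levels $\sigma_n$ of the fitted tree $\tau$ converge in probability to $\tau_d$.

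Let $g_n$ be the $P$-average of $m$ over the leaves of $\sigma_n$. Then $g_n\to m_d$ and $Q_S^\tau g_n=Q_S^{\sigma_n}g_n\to v_d$ in $L^2$, in probability. By Lemma 2, the fitted function $T$ is uniformly close to the $P$-average of $m$ over the leaves of $\tau$. This averaging is a contraction that fixes $g_n$, so
$$\|T-g_n\|_2\le\|m-m_d\|_2+o_P(1).$$
By Theorem 2, the empirical game of this tree is within $C\|m-m_d\|_2^\alpha+o_P(1)$ of $v_d$. Letting $d\to\infty$ shows that it converges to $v_\Theta(S)$. All these functions are bounded by one, so dominated convergence and the law of large numbers over the independent draws of $\Theta$ conclude the proof. $\square$

### A.4 Proof of Theorem 3

On a leaf $A$, let $f^A$ be the density of $X$ given $X\in A$. Define
$$\tilde q_S=\pi_S(A)f^A(x_S),\qquad\tilde q_{\bar S}=\pi_{\bar S}(A)f^A(x_{\bar S}\mid x_S).$$
Then $\tilde q_S\tilde q_{\bar S}=f$, and $\int_{A_U}\tilde q_U\,dx_U=\pi_U(A)$ for $U\in\{S,\bar S\}$. The weights $W_U=f_U\tilde q_{\bar U}/f$ thus satisfy
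$$\mathbb E[TW_U\mid X_U]=\int T\tilde q_{\bar U}\,dx_{\bar U}=v(U),\qquad W_SW_{\bar S}=W.$$

Taking $T=1$ shows that $\mu=fW_S$ and $\nu=fW_{\bar S}$ are probability densities. We have
$$2L(v)=\int T(\mu+\nu),\qquad\mu\nu=ff^\otimes.\tag{4}$$
Therefore
$$2L(v)-\int T(f+f^\otimes)=\int T\Big[(\sqrt\mu-\sqrt\nu)^2-\big(\sqrt f-\sqrt{f^\otimes}\big)^2\Big].$$
Each square has integral $2\mathcal H^2$, so the right side is at most $2\mathcal H^2(\max T-\min T)$ in absolute value. $\square$

### A.5 Proof of Corollary 2

Apply (4) and $\mu+\nu\ge2\sqrt{\mu\nu}$ to each tree and to one minus each tree. Averaging gives
$$\int T\sqrt{ff^\otimes}\le L(v)\le1-\int(1-T)\sqrt{ff^\otimes}.\tag{5}$$

(i) Replacing $T$ by $m$ in the two outer terms costs at most $C\|T-m\|_1$. Up to this error,
$$L(v)-\int mf\ge\int_{f<f^\otimes}\sqrt f\big(\sqrt{f^\otimes}-\sqrt f\big),\qquad\int mf^\otimes-L(v)\ge\int_{f\ge f^\otimes}\sqrt{f^\otimes}\big(\sqrt f-\sqrt{f^\otimes}\big).$$
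Both right sides are at least $c\Delta$, because $c_1^2\le f^\otimes\le c_2^2$. Since $L(v^\star)$ equals $\int mf$ or $\int mf^\otimes$, the claim follows.

(ii) Choose a box $R$ with all side lengths in $(0,1)$. Take it inside $\{f<f^\otimes\}$ for the observational target, and inside $\{f>f^\otimes\}$ for the interventional one. With $m=\mathbf 1_R$, inequality (5) gives $L(v)-L(v^\star)\ge c_R-C\eta$ for some $c_R>0$.

Let $u(U)$ be the average of $Q_U^\tau m$ over the trees, minus $v^\star(U)$. By Theorem 1, $u$ is within $C\eta^\alpha$ of $v-v^\star$. It suffices to show that $\|u(U)\|_2\le C_R\max_j\|\phi_j(u)\|_2$ for all $U$, and then to take $\eta$ small.

The function $u(U)$ depends on $x_U$ only and vanishes outside $R_U$. Consider the set, of positive volume, where $x_j\in R_j$ exactly for $j\in U$. On this set, $u(V)=0$ unless $V\subset U$. If $U=\emptyset$, then $\sum_j\phi_j(u)=-u(\emptyset)$ there. Otherwise, $\sum_{j\in U}\phi_j(u)$ equals $u(U)/\binom p{|U|}$ plus a fixed combination of the $u(V)$ with $V\subsetneq U$. Induction on $|U|$ gives the required bound. $\square$

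### A.6 Proof of Theorem 4

Write $P_J=\mathbb E[\,\cdot\mid X_J]$, and define population boosting by
$$e_0=m,\qquad h_t=\lambda P_{J_t}e_{t-1},\qquad e_t=e_{t-1}-h_t.$$
This is an iteration of relaxed projections. Güntürk and Thao (2019) study the absolute convergence of such iterations. Here we need bounds that are uniform in $\lambda$ and in the weights.

**Lemma 3.** *For every $M$,*
$$\sum_{t\le M}\mathbb E\|h_t-h_t^{(J_t)}\|_2\le C\varepsilon,\qquad\sum_{t\le M}\|h_t\|_2^2\le\lambda,\qquad\mathbb E\|e_M\|_2^2\le(1-\lambda w_d/K^2)^M.$$

**Lemma 4.** *For every $t$, $|T_t|$ and $|h_t|$ are at most $2^t$, and $\|T_t-h_t\|_2\to0$ in probability.*

*Proof of Theorem 4.* (i) By Lemma 4 and (1), we may replace $T_t$ by $h_t$. The first claim then follows from Lemma 3.

Let $G_J=\sum_{t\le M:J_t=J}h_t$. We have $m^{(J)}=\sum_{t\le M}h_t^{(J)}+e_M^{(J)}$. If $J_t\ne J$, then $h_t^{(J)}$ is also the $J$-component of $h_t-h_t^{(J_t)}$. Hence (1) gives
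$$\|G_J-m^{(J)}\|_2\le K\sum_{t\le M}\|h_t-h_t^{(J_t)}\|_2+K\|e_M\|_2,\tag{6}$$
and Lemma 3 proves the second claim.

(ii) In an ordered tree, the consecutive splits on variable $j$ telescope. Their contribution to $q_{\bar S}$ is the ratio of the grid averages of $f_{I_j\cup\{j\}}$ and $f_{I_j}$. This ratio is at most $\kappa$, and converges in $L^2$ to $f(x_j\mid x_{I_j})$. Therefore $Q_S^{\tau_t}h_t\to Q_S^{\sigma_t}h_t$ in $L^2$, where $\sigma_t$ is the order of tree $t$. Theorem 2, after rescaling, and Lemma 4 give
$$\mathbb E\Big\|\hat v(S)-\sum_{t\le M}Q_S^{\sigma_t}h_t\Big\|_2\longrightarrow0.$$
Empty leaves occur with vanishing probability, and any bounded convention can be used for them.

Each $Q_S^\sigma$ is an average against a bounded kernel, so its norm on $L^2$ is at most $C$. Given the column sets, the terms $(Q_S^{\sigma_t}-\bar Q_S^{J_t})h_t$ are independent and centered. By Lemma 3,
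$$\mathbb E\Big\|\sum_{t\le M}Q_S^{\sigma_t}h_t-\sum_J\bar Q_S^JG_J\Big\|_2^2\le C\lambda.$$
Combining this with (6) proves the bound.

Finally, let $g=m^{(J)}$ with $|J|\le2$. If $J\subset S$, then $\bar Q_S^Jg$, $v_g^{\rm hfd}(S)$ and $v_g^{\rm int}(S)$ all equal $g$. If $J$ is nonempty and disjoint from $S$, they all vanish. In the remaining case, $J=\{j,k\}$ with $j\in S$ and $k\notin S$. The order with $j$ first gives $\mathbb E[g\mid X_j]=0=v_g^{\rm hfd}(S)$. The order with $k$ first gives $\int gf_k\,dx_k=v_g^{\rm int}(S)$. Summing over $J$ gives the midpoint. $\square$

*Proof of Lemma 3.* Let $V_k$ be the space of sums of square-integrable functions of at most $k$ variables. By uniqueness of the HFD, it is the set where all components of order above $k$ vanish, so it is closed by (1). Let $\Pi_k$ be the orthogonal projection onto $V_k$. For $g=\Pi_ke$,
$$\|g\|_2^2=\sum_{|I|\le k}\langle P_Ie,g^{(I)}\rangle\le K\|g\|_2\max_{|J|=k}\|P_Je\|_2.\tag{7}$$

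Put $\rho_k(t)=\|\Pi_ke_t\|_2$. If $|J_t|\le k$, then
$$\rho_k(t)^2=\rho_k(t-1)^2-\lambda(2-\lambda)\|P_{J_t}e_{t-1}\|_2^2.\tag{8}$$
Given the past, $J_t$ attains the maximum in (7) with probability at least $w_k$. In that case $\rho_k^2$ is multiplied by at most $1-\lambda/K^2$, so $\rho_k$ decreases by at least $\lambda\rho_k(t-1)/(2K^2)$. If $|J_t|=l>k$, then $\rho_k$ increases by at most $\|h_t\|_2\le\lambda\rho_l(t-1)$.

Let $B_k=\lambda w_k\sum_{t\le M}\mathbb E[\rho_k(t-1)]$. Summing the expected increments, and using $\rho_k(0)\le1$, we obtain
$$\frac{B_k}{2K^2}\le1+\sum_{l=k+1}^d\binom plB_l.$$
Downward induction from $k=d$ gives $B_k\le C$ for all $k$.

Let $|J_t|=k\ge1$. The function $h_t-h_t^{(J_t)}$ is the orthogonal projection of $h_t$ onto the sums of functions of proper subsets of $J_t$. This space lies in both $L^2(X_{J_t})$ and $V_{k-1}$. The projection therefore equals that of $\lambda e_{t-1}$, and has norm at most $\lambda\rho_{k-1}(t-1)$. For $J_t=\emptyset$, the difference is zero. Thus
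$$\sum_{t\le M}\mathbb E\|h_t-h_t^{(J_t)}\|_2\le\sum_{k=1}^d\binom pk\frac{w_k}{w_{k-1}}B_{k-1}\le C\varepsilon.$$

Since $e_t\in V_d$, we have $\rho_d(t)=\|e_t\|_2$. Summing (8) with $k=d$ gives the second claim, and the contraction above gives the third. $\square$

*Proof of Lemma 4.* Each step at most doubles the largest absolute residual, which gives the uniform bounds. Condition on the column sets, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. We prove by induction that $T_t-h_t\to0$ in probability, in both $\|\cdot\|_n$ and $\|\cdot\|_2$. By Lemma 2 and Assumption 3, with probability tending to one, these norms agree within a factor $2$ on functions that are constant on the leaves of $\tau_t$.

Empirical leaf averaging is a contraction for $\|\cdot\|_n$. By the induction hypothesis, we may thus replace the residual by the fixed bounded variable $Z=Y-\sum_{s<t}h_s(X)$. By Lemma 2, we may then replace its empirical leaf means by population means. Since the leaves depend only on $x_{J_t}$, this replaces $T_t$ by $\bar h_t$, where the bar denotes the $P$-average over each leaf.

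Let $g$ be a continuous function of $x_{J_t}$. Then $|\bar g-g|$ is bounded by the oscillation of $g$ on the leaf. This bound is constant on leaves, and tends to zero in both norms by Assumption 3. Moreover, $\bar h_t-\bar g$ has both norms at most $2\|h_t-g\|_2$, and $\|h_t-g\|_n\to\|h_t-g\|_2$. Since continuous functions are dense, $\bar h_t-h_t\to0$ in both norms. $\square$

### A.7 Proof of Theorem 5

**Lemma 5.** *Every point at which the graph is connected has an open cubic neighborhood $O$ with the following property. For every closed box $R\subset O$ of positive volume, and every nonempty proper subset $S_0$, some finite sum of trees of depth at most $6p$ has the game*
$$v(S,x)=\mathbf 1_{S=S_0}\,\mathbf 1_{x_{S_0}\in R_{S_0}}.$$

*Proof of Theorem 5.* The sums in Lemma 5 predict zero, since their games vanish on the full set of variables. Fix $S_0$. The projections of the cubes $O$ cover almost all of $[0,1]^{S_0}$, so the indicators of the boxes $R_{S_0}$ span a dense subspace of $L^2(X_{S_0})$. We can therefore bring $v(S_0)$ arbitrarily close to $\sum_{J\subset S_0}g_J$ without changing any other game value. Do this for each nonempty proper $S_0$. The values at the empty and full sets are already correct, and the components depend continuously on the game. $\square$

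*Proof of Lemma 5.* Choose a spanning tree $\mathcal E$ of the graph at the given point. For an edge $\{j,k\}\in\mathcal E$ and a box $A\subset O$, let $\zeta$ be the density of $(X_j,X_k)$ given $X\in A$. Then
$$\partial_j\partial_k\log\zeta=\mathbb E[\partial_j\partial_k\log f]+\operatorname{Cov}(\partial_j\log f,\partial_k\log f),$$
where the moments are conditional on $x_j$, $x_k$ and $X\in A$. If $O$ is small, this has a constant strict sign for all such boxes. So does $\zeta(s,t)\zeta(s',t')-\zeta(s,t')\zeta(s',t)$ for $s<s'$ and $t<t'$. By integration, any half-spaces $E_j=\{x_j\le s\}$ and $E_k=\{x_k\le t\}$ that cut $A$ satisfy
$$\rho=\frac{P(E_j\cap E_k\mid A)}{P(E_j\mid A)\,P(E_k\mid A)}\ne1.$$
One can pass from $A$ to $A\cap E_j\cap E_k$ by splitting on $j$ and then on $k$. Reversing these two splits multiplies $\pi_{\{j\}}$ by $\rho$, and $\pi_{\{k\}}$ by $1/\rho$.

Choose a decreasing chain of boxes in $O$ that ends at $R$, with two such steps for each edge of $\mathcal E$. The first box is isolated by $2p$ splits, so the total depth is $2p+4(p-1)\le6p$. For an edge $e$, the four choices of orders give the multipliers $1,\rho,\rho',\rho\rho'$. At least three of these are distinct, and we call them $z_{e,1},z_{e,2},z_{e,3}$. Each choice $l=(l_e)_{e\in\mathcal E}$ defines a tree with leaf $R$, for which
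$$\pi_{\bar S}(R)=\pi^0_{\bar S}(R)\prod_{e\in\mathcal E}z_{e,l_e}^{\,i_e(S)},\qquad i_e(S)=\mathbf 1_{j\notin S}-\mathbf 1_{k\notin S}.$$
Here $e=(j,k)$, and $\pi^0$ corresponds to the tree with no reversal.

Since Vandermonde matrices are invertible, there are coefficients $a_{e,1},a_{e,2},a_{e,3}$ such that
$$\sum_{s=1}^3a_{e,s}\,z_{e,s}^{\,i}=\mathbf 1_{i=i_e(S_0)},\qquad i\in\{-1,0,1\}.$$
Give tree $l$ the value $\prod_ea_{e,l_e}/\pi^0_{\bar S_0}(R)$ on $R$, and zero on its other leaves. The game of the sum is
$$\mathbf 1_{x_S\in R_S}\,\frac{\pi^0_{\bar S}(R)}{\pi^0_{\bar S_0}(R)}\prod_{e\in\mathcal E}\mathbf 1_{i_e(S)=i_e(S_0)}.$$
Since $\mathcal E$ is connected, the product is nonzero only if $\mathbf 1_S-\mathbf 1_{S_0}$ is constant on $\{1,\dots,p\}$. As $S_0$ is nonempty and proper, this forces $S=S_0$. $\square$
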